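# An Equal-Area Threshold for Nonsubmodular Influence Maximization on Bounded-Degree Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization on undirected graphs whose vertices share one fixed local influence function $f$. Schoenebeck and Tao proved that, for every 2-quasi-submodular $f$, the problem is NP-hard to approximate within $N^\tau$ for some $\tau=\tau(f)>0$. Their graphs have unbounded degree. We ask how far the degree can be lowered.

For a degree bound $\Delta\ge3$, let
$$y(t)=\mathbb E f(\mathrm{Bin}(\Delta-1,t)),\qquad \kappa=\sup_{0<u\le1}\frac{2}{u^2}\int_0^u y(t)\,dt .$$

First, if $\kappa<1$, then $k$ seeds infect only $O(k)$ vertices in expectation on every graph of maximum degree $\Delta$ and sufficiently large constant girth. Every seed set is then a constant-factor approximation.

Second, suppose that $\kappa>1$, and that $f$ is 2-quasi-submodular or satisfies $(\Delta-1)f(1)<1$. Then the problem is NP-hard to approximate within $N^{1-\varepsilon}$ on graphs of maximum degree $\Delta$ and girth above any given constant. The reduction is deterministic when $(\Delta-1)f(1)<1$ and randomized otherwise.

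Finally, an example with triangles shows that the $O(k)$ bound can fail without the girth assumption.

## 1 Introduction

In a *cascade*, a behavior starts at a few vertices of a social network and passes from neighbor to neighbor. The *influence maximization problem* (InfMax) asks for $k$ starting vertices, called seeds, that maximize the expected number of vertices reached [6].

Suppose that a vertex with $i$ infected neighbors is infected with probability $f(i)$. When $f$ is concave, the objective is submodular and the greedy algorithm gives a $(1-1/e)$-approximation [6, 12]. A *2-quasi-submodular* function departs from concavity in one place: the second infected neighbor has a larger effect than the first. Schoenebeck and Tao [14] showed that every such $f$ makes InfMax NP-hard to approximate within $N^{\tau}$ on undirected graphs with $N$ vertices, for some $\tau>0$ depending on $f$.

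Their gap comes from vertices with polynomially many neighbors. Some lower bound on the degree is needed, since a cascade on a sparse enough network may die out wherever the seeds are placed.

**Key Question: For a fixed local influence function, what is the smallest maximum degree at which influence maximization is strongly inapproximable?**

The proof in [14] suggests an answer. Its central gadget is a tree that suppresses weak signals and restores strong ones. In a tree of degree $\Delta$, one level maps an infection probability $t$ to $y(t)=\mathbb E f(\mathrm{Bin}(\Delta-1,t))$. One might therefore expect hardness as soon as the curve $y$ rises above the diagonal.

This expectation is wrong. The tree restores a signal by consuming many copies of it, and in a bounded-degree graph the cascade must also produce those copies. We show that, at large girth, the deciding comparison is between the *area* under $y$ and the area under the diagonal.

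### 1.1 Our Results

Let $\kappa(f,\Delta)$ be the supremum of the ratio of these two areas over the intervals $[0,u]$.

First, if $\kappa<1$, every seed set $S$ infects at most $4\Delta^2(1-\kappa)^{-2}|S|$ vertices in expectation, on every graph of maximum degree $\Delta$ whose girth exceeds a constant $g_0(f,\Delta)$ (Theorem 1). The seed set may have any size, and the graph need not be random or regular.

Second, if $\kappa>\max\{1,(\Delta-1)f(1)\}$, it is NP-hard to distinguish an optimum of at least $N^{1-\varepsilon}$ from one of at most $N^{\varepsilon}$. This holds on graphs of maximum degree $\Delta$ and girth above any given constant (Theorem 2). The reduction is randomized when $(\Delta-1)f(1)\ge1$. Every seed set is an $N$-approximation, so the exponent is optimal.

For 2-quasi-submodular $f$, the hypothesis of Theorem 2 is simply $\kappa>1$. At large girth, the two theorems therefore classify every $\Delta\ge3$ except possibly one value with $\kappa=1$ (Corollary 1).

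For a numerical illustration, take $\Delta=6$, $f(1)=0$, and $f(i)=p$ for $i\ge2$. The curve $y$ first reaches the diagonal at $p\approx0.603$. At large girth, the jump from a constant factor to $N^{1-\varepsilon}$ happens only at $p\approx0.657$.

Finally, we consider graphs with short cycles (Theorem 3). The stronger condition $\kappa(f,2\Delta)<1$ gives a linear bound on all graphs of maximum degree $\Delta$. The condition $\kappa(f,\Delta)<1$ does not, as we show using the family just described.

### 1.2 Related Work

Kempe, Kleinberg and Tardos [6] proved $N^{1-\varepsilon}$ inapproximability when the reduction may choose the local influence functions. Chen [2] studied the problem of infecting the whole graph with few seeds, including on bounded-degree graphs. Li, Chen, Sun and Zhang [9] proved polynomial inapproximability for almost submodular functions on directed graphs. Schoenebeck, Tao and Yu [15] obtained algorithms for deterministic thresholds on certain stochastic hierarchical blockmodels.

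The closest complexity result is that of Schoenebeck and Tao [14]. We use their model, and our filter is a version of their probability filter gadget.

The closest results on the dynamics come from economics. Morris [10] showed, by counting boundary edges, that a deterministic threshold above half the degree prevents contagion. Pęski [13] extended this to random thresholds. He used an integral criterion to select equilibria on networks where each neighbor has vanishing weight. Our criterion is a fixed-degree counterpart of his. At fixed degree there is no law of large numbers within a neighborhood. We also need an error proportional to $|S|$, whereas an error proportional to $N$ suffices for equilibrium selection.

Area criteria also govern *spatially coupled* codes, as shown by Kudekar, Richardson and Urbanke [7]. Walzer [17] used spatial coupling to peel random hypergraphs up to their orientability threshold. Lemmas 1 and 2 below are versions of the front arguments in [7, 13], and our amplifier is a spatially coupled graph. In Theorem 1 the graph is given to us, so we simulate the coupling locally and average over it.

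Encoding a bit by a bundle of noisy edges goes back to von Neumann [16]. The agreement test in Lemma 11 follows the idea of Feige's multi-prover system [4].

## 2 Preliminaries

Throughout, $\Delta\ge3$ and $d=\Delta-1$. Input graphs are finite, simple and undirected, with $N$ vertices. The girth of a graph is the length of its shortest cycle. Logarithms are to base 2.

### 2.1 The Cascade Model

**Definition 1.** Fix a nondecreasing $f:\mathbb Z_{\ge0}\to[0,1]$ with $f(0)=0$, and write $a_i=f(i)$. After a seed set $S$ is chosen, each vertex $v$ independently draws a threshold $\theta_v\in\{1,2,\dots\}\cup\{\infty\}$ with $\Pr[\theta_v\le i]=a_i$. The seeds are infected in round 0. In each later round, every vertex $v$ with at least $\theta_v$ infected neighbors becomes infected.

Let $I$ be the final infected set and let $\sigma(S)=\mathbb E|I|$. InfMax asks to maximize $\sigma(S)$ subject to $|S|=k$.

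This is the universal local influence model of [14], written with integer thresholds. As in that paper, $f$ is *2-quasi-submodular* if $a_2>2a_1$ and $a_i-a_{i-1}$ is nonincreasing for $i\ge2$.

### 2.2 The Area Ratio

**Definition 2.** Let $y(t)=\Pr[\mathrm{Bin}(d,t)\ge\theta]$, where $\theta$ is an independent threshold. The *area ratio* is
$$\kappa=\kappa(f,\Delta)=\sup_{0<u\le1}\frac2{u^2}\int_0^uy(t)\,dt .$$

Near zero,
$$y(t)=da_1t+\binom d2(a_2-2a_1)t^2+O(t^3).\tag{1}$$
Thus $\kappa\ge da_1$, with strict inequality when $f$ is 2-quasi-submodular.

For integers $c\ge1$ and $r\ge0$, differentiating in $u$ shows that
$$c\int_0^u\Pr[\mathrm{Bin}(c-1,t)\ge r]\,dt=\mathbb E(\mathrm{Bin}(c,u)-r)^+ .\tag{2}$$

### 2.3 Fronts on the Integer Line

For an integer $w\ge1$ and a sequence $(\xi_i)_{i\in\mathbb Z}$, define
$$(K\xi)_i=\frac1{2w+1}\sum_{|j|\le w}\xi_{i+j},\qquad (K^\circ\xi)_i=\frac1{2w+1}\sum_{0<|j|\le w}\xi_{i+j}.$$

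**Lemma 1.** *Let $\phi:[0,1]\to[0,1]$ be nondecreasing. Let $\xi$ be a monotone sequence in $[0,1]$ with infimum $p$ and supremum $p'$, and let $\delta\ge0$.*

*(a) If $\xi_i\le\phi((K\xi)_i)$ for all $i$, then $\int_p^{p'}(\phi(t)-t)\,dt\ge-\frac1{2w+1}$.*

*(b) If $\xi_i\ge\phi((K\xi)_i)-\delta$ for all $i$, then $\int_p^{p'}(\phi(t)-t)\,dt\le\delta+\frac1{2w+1}$.*

*Proof.* By reflection, assume that $\xi$ is nondecreasing. Put $z=K\xi$ and $e_i=\xi_i-\xi_{i-1}$. Then
$$\frac{\xi_i+\xi_{i-1}}2=\frac{p+p'}2+\frac12\sum_k\operatorname{sgn}(i-k)e_k,\qquad z_i-z_{i-1}=(Ke)_i .$$
Multiply these identities and sum over $i$. The sign terms contribute a multiple of $\sum_{k,l}\sum_{|j|\le w}\operatorname{sgn}(l-j-k)e_ke_l$. This sum changes sign under $(k,l,j)\mapsto(l,k,-j)$, so it is zero. Hence
$$\sum_i\frac{\xi_i+\xi_{i-1}}2(z_i-z_{i-1})=\int_p^{p'}t\,dt .$$
Since $\phi$ is monotone and $0\le z_i-z_{i-1}\le\frac1{2w+1}$, the trapezoidal sum $\sum_i\frac12(\phi(z_i)+\phi(z_{i-1}))(z_i-z_{i-1})$ is within $\frac1{2w+1}$ of $\int_p^{p'}\phi$. Comparing the two sums proves both parts. ∎

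Now let $\phi$ be a polynomial that is a nondecreasing map of $[0,1]$ into itself. Put $A(u)=\int_0^u(\phi(t)-t)\,dt$, and suppose that the least maximizer $b$ of $A$ on $[0,1]$ is positive. Then $\phi(b)=b$. Moreover, $\phi(t)>t$ on some interval $(b',b)$, because $\phi(t)-t$ has finitely many zeros.

**Lemma 2.** *In this setting, let $x\in(b',b)$ be close enough to $b$, and then let $w$ be large enough. Then $\phi(\frac{2w}{2w+1}x)>x$, and the recursion*
$$\xi^t_i=x\quad(i\le0),\qquad \xi_i^0=0,\quad \xi_i^{t+1}=\min\{x,\phi((K^\circ\xi^t)_i)\}\quad(i\ge1)$$
*satisfies $\xi_1^{t_0}=x$ for some finite $t_0$.*

*Proof.* Fix $b''\in(b',b)$, and let $c=A(b)-\max_{[0,b'']}A>0$. Put $\hat\phi=\min\{\phi,x\}$. For $x\in(b'',b)$ close to $b$ and every $p\le b''$,
$$\int_p^x(\hat\phi(t)-t)\,dt\ge A(x)-A(p)-(b-x)\ge c/2 .$$
Let $B$ be a Lipschitz constant of $\phi$. Take $w$ so large that $\frac{B+1}{2w+1}<\frac c2$ and $\phi(\frac{2w}{2w+1}t)>t$ on $[b'',x]$.

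The iterates are nondecreasing in $t$ and nonincreasing in $i$. Their limit $\xi$ satisfies $\xi_i\ge\hat\phi((K\xi)_i)-\frac B{2w+1}$ for all $i$. By Lemma 1(b), its infimum $p$ exceeds $b''$. Letting $i\to\infty$ gives $p=\min\{x,\phi(\frac{2w}{2w+1}p)\}$, which forces $p=x$.

Therefore $\phi((K^\circ\xi^t)_1)\to\phi(\frac{2w}{2w+1}x)>x$, and $\xi_1^t$ reaches $x$ in finite time. ∎

## 3 Influence Maximization Below the Threshold

**Theorem 1.** *If $\kappa=\kappa(f,\Delta)<1$, there is a constant $g_0=g_0(f,\Delta)$ such that, on every graph of maximum degree at most $\Delta$ and girth at least $g_0$, every seed set satisfies*
$$\sigma(S)\le\frac{4\Delta^2}{(1-\kappa)^2}\,|S| .$$
*In particular, every set of $k$ seeds is a constant-factor approximation on these graphs.*

**The High-level Ideas.** Each infected non-seed $v$ has $\theta_v$ edges to vertices infected before it. So the number $e(I)$ of edges inside $I$ satisfies
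$$\sum_{v\in I\setminus S}\theta_v\le e(I).\tag{3}$$
We divide each edge fractionally between its endpoints. Up to small errors, a vertex receives at most $\theta_v$, and strictly less if $\theta_v\ge2$. By (3), the seeds must make up the difference.

The division comes from a peeling process. Ordinary peeling can get stuck when $y$ crosses the diagonal. We therefore give the vertices random heights and start the peeling from a thin band of heights, from which it advances as a front.

### 3.1 Witness Trees

Set
$$\eta=\frac{1-\kappa}{2d},\qquad \gamma=\frac{\eta(1-\kappa)}2,\qquad\bar\kappa=\frac{1+\kappa}2 .$$
Obtain $\bar\theta_v$ from $\theta_v$ by subtracting one, independently with probability $\eta$, whenever $2\le\theta_v<\infty$. These reduced thresholds are used only in the analysis.

The curve $\bar y(t)=\Pr[\mathrm{Bin}(d,t)\ge\bar\theta]$ is at most $y(t)+\eta dt$. With $\bar a=\Pr[\bar\theta=1]$, we get
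$$\int_0^u\bar y(t)\,dt\le\frac{\bar\kappa u^2}2,\qquad \bar y'(0)=d\bar a\le\bar\kappa<1.\tag{4}$$

Let $L>2w$ and $\ell\ge2$. A *height* is an element of $\mathbb Z_L$, represented by one of $1-w,\dots,L-w$. On the infinite rooted $d$-ary tree, give the vertices independent reduced thresholds. Let each child's height be its parent's height plus an independent uniform step in $\{-w,\dots,w\}$.

A *witness of depth $t$* is a subtree of depth $t$ containing the root such that:

- all its vertices have positive height;
- each of its vertices $v$ of depth less than $t$ has exactly $\bar\theta_v$ children in it;
- it contains no path of $\ell$ vertices that all have $\bar\theta=1$.

Let $\beta_t$ be the probability that a witness of depth $t$ exists, maximized over the height of the root.

**Lemma 3.** *There is a $w$ such that $\Delta^t\beta_t\to0$ for all $L>2w$ and $\ell\ge2$.*

*Proof.* Let $\xi_i^t=0$ for $i\le0$. For $i\ge1$, let $\xi^0_i=1$ and $\xi_i^{t+1}=\bar y((K\xi^t)_i)$. By induction, a root of height $i$ has a witness of depth $t$ with probability at most $\xi^t_i$. Here we use that a step which wraps around $\mathbb Z_L$ from a positive height lands on a nonpositive height.

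The iterates decrease in $t$ to a nondecreasing sequence with infimum $0$. Its supremum $p$ satisfies $p=\bar y(p)$. Lemma 1(a) and (4) give $(1-\bar\kappa)p^2/2\le1/(2w+1)$. Since $\bar y'(0)<1$, there is no small positive fixed point of $\bar y$. Thus $p=0$ for large $w$, and $\beta_t\to0$.

A witness of depth $t+\ell$ has at least two vertices at depth $\ell$, by the third condition. Each is the root of a witness of depth $t$. Given the heights at depth $\ell$, these events are independent for distinct vertices. Hence $\beta_{t+\ell}\le d^{2\ell}\beta_t^2$. Once $d^{2\ell}\beta_t\le1/2$, it follows that $\beta_{t+j\ell}\le2^{-2^j}$ for all $j$. ∎

Fix this $w$. Using (4) and Lemma 3, choose $L$, then $\ell$, then $R$, so that
$$\frac{\Delta w}L\le\frac\gamma3,\qquad 3\Delta\ell^2(d\bar a)^\ell\le\frac\gamma3,\qquad \Delta^{R+3}\beta_R\le\frac\gamma3.\tag{5}$$
Let $g_0=2R+4$. Every ball of radius $R+1$ in the input graph is then a tree.

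### 3.2 A Fractional Orientation

On a subtree of the graph, sample heights uniformly among the assignments in which adjacent heights differ by at most $w$ modulo $L$. Equivalently, give one vertex a uniform height and take independent steps along the edges. These distributions are consistent under restriction to smaller subtrees. We never need heights on the whole graph at once.

Call a vertex *marked* if it lies on a path of $\ell$ vertices that all have $\bar\theta=1$. Call it a *sink* if it is marked or has nonpositive height.

For adjacent vertices $u,v$, define bits $\mu^t_{u\to v}$ as follows.

- We have $\mu^0_{u\to v}=1$ exactly when $u$ is not a sink.
- For $t\ge1$, we have $\mu^t_{u\to v}=1$ exactly when $u$ is not a sink and at least $\bar\theta_u$ neighbors $z\ne v$ of $u$ have $\mu^{t-1}_{z\to u}=1$.

Let $\tau_{u\to v}$ be the least $t\le R$ with $\mu^t_{u\to v}=0$, or $\infty$ if there is none. Say that $u$ *claims* the edge $uv$ if $\tau_{u\to v}\le\tau_{v\to u}$.

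**Lemma 4.** *A vertex $u$ that is not a sink claims at most $\bar\theta_u$ edges $uv$ with $\tau_{u\to v}<\infty$.*

*Proof.* Among these edges, choose $uv$ with $t=\tau_{u\to v}$ least. Then $t\ge1$. Every other such edge $uz$ has $\tau_{z\to u}\ge\tau_{u\to z}\ge t$, so $\mu^{t-1}_{z\to u}=1$. As $\mu^t_{u\to v}=0$, there are at most $\bar\theta_u-1$ of them. ∎

Let $o(u,v)$ be the probability that $u$ claims $uv$, given all the true thresholds $\theta$. This event involves only the heights within distance $R$ of the edge. Hence $o(u,v)$ is well defined, and $o(u,v)+o(v,u)\ge1$.

All the numbers $o(u,\cdot)$ can be computed on the ball of radius $R+1$ around $u$. A vertex has nonpositive height with probability $w/L$, so Lemma 4 gives
$$\sum_{v\sim u}o(u,v)\le\theta_u-\eta\mathbf 1[\theta_u\ge2]+\frac{\Delta w}L+\Delta\Pr[u\text{ marked}\mid\theta]+\sum_{v\sim u}\Pr[\mu^R_{u\to v}=1\mid\theta].\tag{6}$$

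### 3.3 Proof of Theorem 1

The last two terms of (6) are correlated with the event $u\in I$. The next lemma controls this correlation.

For a vertex set $W$, let $W^+$ consist of $W$ and its neighbors. Let $I^W\subseteq I$ be the infected set obtained when the thresholds in $W$ are changed to $\infty$.

**Lemma 5.** *If an event $\mathcal B$ is determined by the thresholds in $W$ and by randomness independent of all thresholds, then*
$$\Pr[\mathcal B\text{ and }I\cap W\ne\emptyset]\le\Pr[\mathcal B]\sum_{z\in W^+}\Pr[z\in I].$$

*Proof.* If $I$ meets $W$, consider a vertex of $W$ that is infected earliest. It is a seed or has a neighbor in $I^W$. So $I^W$ meets $W^+$. The set $I^W$ is independent of $\mathcal B$, and a union bound finishes the proof. ∎

Write $\sigma=\sigma(S)$. Apply Lemma 5 to each path of $\ell$ vertices, with $\mathcal B$ the event that all its reduced thresholds are 1. At most $\ell\Delta d^{\ell-2}$ such paths contain a given vertex. Hence
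$$\sum_u\Pr[u\in I,\ u\text{ marked}]\le\ell\,\bar a^\ell(\Delta+1)\,\ell\Delta d^{\ell-2}\,\sigma\le3\ell^2(d\bar a)^\ell\sigma .$$

If $\mu^R_{u\to v}=1$, there is a witness of depth $R$ rooted at $u$ and avoiding $v$. The existence of such a witness has probability at most $\beta_R$. It involves only thresholds within distance $R$ of $u$. A ball of radius $R+1$ has at most $\Delta^{R+2}$ vertices, so Lemma 5 gives
$$\sum_u\sum_{v\sim u}\Pr[u\in I,\ \mu^R_{u\to v}=1]\le\Delta^{R+3}\beta_R\,\sigma .$$

Let $I_1$ and $I_2$ be the infected non-seeds with $\theta=1$ and $\theta\ge2$, respectively. In (3), use $e(I)\le\sum_{u\in I}\sum_{v\sim u}o(u,v)$. Bound the inner sum by $\Delta$ for seeds and by (6) for the other vertices. Taking expectations and using (5), we obtain
$$\eta\,\mathbb E|I_2|\le\Delta|S|+\gamma\sigma.\tag{7}$$

It remains to bound $I_1$. A non-seed $v$ has a neighbor in $I$ exactly when it has one in $I^{\{v\}}$. This event is independent of $\theta_v$.

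Charge each non-seed that has an infected neighbor to a neighbor infected earliest. A seed is charged at most $\Delta$ times. An infected non-seed is charged at most $d$ times, because a neighbor infected before it is not charged to it. There are thus at most $|S|+d|I|$ charges, and
$$\mathbb E|I_1|\le a_1(|S|+d\sigma)\le|S|+\kappa\sigma.\tag{8}$$

Since $\sigma=|S|+\mathbb E|I_1|+\mathbb E|I_2|$, inequalities (7) and (8) give
$$\frac{1-\kappa}2\,\sigma\le\Big(2+\frac{2\Delta d}{1-\kappa}\Big)|S|\le\frac{2\Delta^2}{1-\kappa}|S| .$$
This is the stated bound. The approximation claim follows from $\sigma(S)\ge|S|$. ∎

## 4 Influence Maximization Above the Threshold

**Theorem 2.** *Fix $f$ and $\Delta$ with $\kappa(f,\Delta)>\max\{1,da_1\}$, and fix constants $\varepsilon>0$ and $g$. On graphs of maximum degree at most $\Delta$ and girth at least $g$, consider the problem of distinguishing:*

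- *YES: some seed set of size $k$ has $\sigma(S)\ge N^{1-\varepsilon}$;*
- *NO: every seed set of size $k$ has $\sigma(S)\le N^{\varepsilon}$.*

*If $da_1<1$, this problem is NP-hard. If $da_1\ge1$, it is NP-hard under a randomized polynomial-time reduction with error probability $o(1)$.*

**Corollary 1.** *For every 2-quasi-submodular $f$, there is a least $\Delta^*\ge3$ with $\kappa(f,\Delta^*)>1$. Theorem 2 applies to every $\Delta\ge\Delta^*$. Theorem 1 applies to every $3\le\Delta<\Delta^*$, except to $\Delta^*-1$ when $\kappa(f,\Delta^*-1)=1$.*

*Proof.* By (1), $\kappa>da_1$, so the supremum defining $\kappa$ is attained at a positive $u$. Since $a_2>a_1$, increasing $\Delta$ strictly increases $y$ on $(0,1)$, and hence strictly increases $\kappa$. Finally, (2) with $u=4/\Delta$ gives $\kappa\ge a_2\Delta/4$ for $\Delta\ge4$. ∎

The rest of this section proves Theorem 2.

### 4.1 Proof Sketch and Conventions

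We simulate a monotone circuit. A true value is carried by a bundle of polylogarithmically many edges, each of which transmits infection independently with probability at least some $x$.

The area condition yields an *amplifier*, which has more outputs than inputs. Its outputs are correlated, and *filters* make them independent again. Together they form a *repeater*, and a chain of repeaters is a *wire*.

Infection can also travel backward. To contain it, gates read a wire only through single edges placed far apart. Infection that enters through one of these edges dies out before it reaches another.

**Dilution.** Choose a dyadic rational $\alpha\in(0,1]$ with
$$\lambda:=\alpha da_1<1<\alpha\kappa ,$$
taking $\alpha=1$ if $da_1<1$. We construct a graph deterministically, declare each edge *open* independently with probability $\alpha$, and output the graph of open edges. Unless stated otherwise, probabilities refer to both the open edges and the thresholds.

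Put $\phi=\alpha y$. Since $\alpha\kappa>1$, Lemma 2 applies. Fix $b',b,x,w,t_0$ from that lemma, and let $x'=\phi(\frac{2w}{2w+1}x)$. As $\phi$ is strictly increasing,
$$b'<x<x'<b\le\alpha .$$

**Definition 3.** A *gadget* is a multigraph with dangling edges, each designated as an input or an output. All degrees, including dangling edges, are at most $\Delta$.

A *tree gadget* is a tree with one output, with its edges oriented toward that output. Suppose that some of its inputs are declared *on*. Any edge other than an input is then on if it is open and its tail $v$ has at least $\theta_v$ incoming edges that are on. The *value* of a tree gadget is the probability that its output is on, when its inputs are on independently with probability $x$.

A *certificate* for an output of a gadget is a subgraph that is a tree gadget of value at least $x$. It must have that output, and its inputs must be among those of the gadget.

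Orientations are only a device of the analysis. Gadgets of constant size are built into the reduction, so it suffices to prove that they exist.

### 4.2 The Filter Gadget

The filter $T_h$ is the complete $d$-ary tree gadget with $h$ levels of vertices and $d^h$ inputs. Let $F_h(\omega)$ be the probability that its output is on, given the input pattern $\omega$.

**Lemma 6.** *Let the coordinates of $\omega$ be independent $\mathrm{Bernoulli}(x)$, and put $\zeta_h=\Pr[F_h(\omega)<x']$. There is a $c_0>0$ such that $\zeta_h\le\exp(-2^{c_0h})$ for all large $h$.*

*Proof.* At input density $t$, the mean of $F_h$ is the iterate $\phi^{h}(t)$. Fix $x^-\in(b',x)$. Then $\phi^h\to b$ uniformly on $[x^-,x]$. By the mean value theorem, there are $t_h\in(x^-,x)$ with $\delta_h:=(\phi^h)'(t_h)\to0$.

Let $\partial_iF_h\in[0,1]$ be the increase in $F_h$ caused by turning on input $i$. At density $t_h$, we have $\sum_i\mathbb E\,\partial_iF_h=\delta_h$. The Efron–Stein inequality gives
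$$\operatorname{Var}F_h\le\sum_i\mathbb E(\partial_iF_h)^2\le\delta_h .$$
Chebyshev's inequality and monotonicity in the density now imply $\zeta_h\to0$.

At density $t_h$, forcing one input off lowers the mean by at most $\delta_h$. Choose $h_0$ with $\phi^{h_0}(t_{h_0})-\delta_{h_0}\ge x'$. Then the output of $T_{h_0}$ is on with probability at least $x'$ whenever its inputs are independent and all but one are on with probability at least $x'$.

View $T_{h+h_0}$ as $d^{h_0}$ copies of $T_h$ feeding $T_{h_0}$. The event $F_{h+h_0}<x'$ requires $F_h<x'$ in two of the copies. Thus $\zeta_{h+h_0}\le d^{2h_0}\zeta_h^2$. Together with $\zeta_h\to0$, this proves the lemma. ∎

### 4.3 The Amplifier and the Repeater

Fix an integer $L$. For $1\le i\le L$, define a random tree gadget $\mathcal T_i^t$, which is empty when $t=0$. For $t\ge1$, its root has $d$ slots. Each slot draws an independent uniform label $j\in\{-w,\dots,w\}$ and holds:

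- nothing, if $j=0$;
- an input of color 1, if $i+j\le0$;
- an input of color 2, if $i+j>L$;
- an independent copy of $\mathcal T_{i+j}^{t-1}$, otherwise.

To *drive* a color is to turn its inputs on independently with probability $x$, leaving the other inputs off. Let $\xi_i^t$ be the probability that the output is on when color 1 is driven, averaged also over the tree. With the conventions $\xi_i^t=x$ for $i\le0$ and $\xi^t_i=0$ for $i>L$,
$$\xi_i^{t+1}=\phi((K^\circ\xi^t)_i)\qquad(1\le i\le L).$$

These numbers are nondecreasing in $t$. Suppose that all positions before $i$ have reached $x$, and that $i+wt_0\le L$. Information travels at most $w$ positions per step, so a translate of Lemma 2 shows that position $i$ reaches $x$ within $t_0$ further steps. By induction, followed by one more step,
$$\xi_i^{Lt_0+1}\ge x'\qquad\text{for }1\le i\le L-\ell_0,\quad\text{where }\ell_0=w(t_0+1).\tag{9}$$

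**Lemma 7.** *There is a gadget $Q$ with at least one input and at least twice as many outputs as inputs, in which every output has a certificate.*

*Proof.* Take layers $1,\dots,L$ of $n_0$ vertices each. Give each vertex $\Delta$ half-edges with independent uniform labels in $\{-w,\dots,w\}$. For $j\ge1$, take a uniformly random maximum matching between the half-edges labeled $j$ in layer $i$ and those labeled $-j$ in layer $i+j$.

The half-edges with $i+j\le0$ are the inputs. There are at most $\Delta wn_0$ of them. The half-edges labeled $0$ are candidate outputs.

Let $n_0\to\infty$ with $L$ fixed. The sizes of two classes being matched have ratio tending to one in probability. Hence, with probability $1-o(1)$, an exploration of bounded depth finds no unmatched half-edge in these classes and repeats no vertex. At each new vertex, the other $d$ labels are asymptotically independent and uniform. So the tree explored from a candidate in layer $i$ converges in distribution to $\mathcal T_i^{Lt_0+1}$, with the inputs of color 2 removed.

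By (9), for $i\le L-\ell_0$ the value of this tree has mean at least $x'$. It is therefore at least $x$ with probability at least $x'-x$. The expected number of candidates with a certificate is at least
$$(x'-x-o(1))\,\frac{\Delta n_0(L-\ell_0)}{2w+1}.$$
This exceeds $2\Delta wn_0$ when first $L$ and then $n_0$ are large. Fix an outcome attaining the expectation. Keep its certified candidates as outputs, and delete the unused half-edges. Since a certificate has positive value, there is at least one input. ∎

**Lemma 8.** *For every $D\ge3$, one can construct in time $2^{O(D)}$ a gadget, called a repeater, with the following properties.*

1. *It has $2^{O(D)}$ vertices, girth at least $D$, $m\ge2^D$ inputs, and at least $2m$ outputs.*
2. *Its outputs are the outputs of disjoint copies of $T_D$.*
3. *For each of these filters, the $d^D$ filter inputs have pairwise disjoint certificates in the part of the gadget outside all filters.*

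*Proof.* Suppose that a gadget $P$ has $r$ outputs and a gadget $P'$ has $r'$ inputs. Form $P\otimes P'$ from $r'$ copies of $P$ and $r$ copies of $P'$. Identify output $i$ of copy $j$ of $P$ with input $j$ of copy $i$ of $P'$.

Under this operation, input counts multiply and output counts multiply. Each copy of $P'$ reads from distinct copies of $P$. So if all outputs of $P$ and $P'$ have certificates, the same holds for $P\otimes P'$.

Take $Q^{\otimes j}\otimes T_D$ with $j=\lceil D\log d\rceil+1$. It has all the required properties except possibly the girth bound.

Properly color its non-dangling edges with at most $r$ colors, where $r\ge2\Delta$ is a fixed prime. For every odd $l\ge3$, Lazebnik and Ustimenko [8] give an explicit $r$-regular bipartite graph with $2r^l$ vertices and girth at least $l+5$. Let $\Gamma$ be such a graph with $l\in\{D,D+1\}$. Split it into perfect matchings $\pi_1,\dots,\pi_r$, viewed as involutions.

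Replace each vertex $v$ of the gadget, with its dangling edges, by copies $(v,z)$ for $z\in V(\Gamma)$. Replace each edge $uv$ of color $c$ by the edges joining $(u,z)$ to $(v,\pi_c(z))$.

A cycle in this lift projects to a closed non-backtracking walk in $\Gamma$, so it has length at least $D$. Every subtree lifts to disjoint copies of itself, which preserves the other properties. ∎

### 4.4 The Gate Gadgets

Since $\phi'(0)=\lambda<1$, we can fix $\lambda',\rho\in(0,1)$ such that $\phi(t)\le\lambda't$ on $[0,\rho]$.

**Lemma 9.** *(a) There is a tree gadget, the OR tree, whose inputs have colors 1 and 2, and whose output is on with probability at least $x$ when either color is driven.*

*(b) Fix an integer $q$. For every $m$, one can construct in time $m^{O(1)}$ a tree gadget of value at least $x$, the AND tree, whose inputs have colors in $\{1,\dots,q\}$. For every set $J$ of at most $\rho q$ colors, its output is on with probability at most $1/m$ when exactly the inputs with colors in $J$ are on.*

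*Proof.* (a) Take $L=2\ell_0+1$. By (9) and reflection, the output of $\mathcal T_{\ell_0+1}^{Lt_0+1}$ is on with probability at least $x'$ when either color is driven. Attach independent copies of this random tree to the inputs of $T_h$.

Let $Y_c$ be the probability that $F_h<x'$ when color $c$ is driven, conditional on the shapes of the attached trees. Then $\mathbb E(Y_1+Y_2)\le2\zeta_h$. Hence some choice of shapes gives output probability at least $x'(1-2\zeta_h)$ for both colors. This is at least $x$ for large $h$.

(b) Color the inputs of $T_h$ independently and uniformly. For a fixed $J$ with $|J|\le\rho q$, the expected output probability is $\phi^h(|J|/q)\le(\lambda')^h\rho$. Choose $h$ with $2^q(\lambda')^h\le1$. Summing over $J$ shows that one coloring gives output probability at most $\rho$ for every such $J$.

Attach copies of this colored tree to the inputs of $T_{h'}$, where $h'=\lceil\log m/\log(1/\lambda')\rceil$. The output probability drops to at most $1/m$. The value of the whole tree is $\phi^{h+h'}(x)\ge x$. ∎

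### 4.5 Small Cascades Die Out

**Lemma 10.** *There is an integer $C$ with the following property. Let $s\ge2$ be an integer, and consider a graph of maximum degree at most $\Delta$ and girth at least $C\log s$. For any fixed set of at most $s$ seeds, the cascade along open edges reaches $Cs$ or more vertices with probability at most $e^{-s}$.*

*Proof.* Process the infected vertices one at a time, revealing which of their edges are open. Reveal the threshold of a non-seed only when it first gets an open edge to a processed vertex. Call it *direct* if that threshold is 1. Every other infected non-seed is *indirect*.

Processing a non-seed makes at most $d$ trials for new direct vertices. Given the past, each trial succeeds with probability $\alpha a_1$.

Suppose that the process lasts for $t=Cs$ steps, and let $U$ be the set then known to be infected. We have $t\le|U|\le2\Delta t$.

By the Moore bound for irregular graphs [1], a graph of average degree $\bar d\ge2$ and girth at least $2r+1$ has at least $(\bar d-1)^r$ vertices. For large $C$, this implies
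$$e(U)\le\Big(1+\frac{1-\lambda}{8\Delta}\Big)|U|\le|U|+\frac{(1-\lambda)t}4 .$$
Each non-seed of $U$ has an edge to an earlier vertex, and each indirect vertex has two. So at most $s+(1-\lambda)t/4$ vertices of $U$ are indirect.

The seeds create at most $\Delta s$ direct vertices. For large $C$, the number of direct vertices created by non-seeds is therefore at least
$$t-(\Delta+2)s-\frac{(1-\lambda)t}4\ge\frac{(1+\lambda)t}2 .$$
But the number created by non-seeds in the first $t$ steps is stochastically dominated by $\mathrm{Bin}(dt,\alpha a_1)$, whose mean is $\lambda t$. Hoeffding's inequality bounds the probability by $\exp(-(1-\lambda)^2t/(2d))$, which is at most $e^{-s}$ for large $C$. ∎

### 4.6 A Gap Problem for Circuits

A *circuit* is an acyclic directed multigraph with in-degrees and out-degrees at most $q$. We call its vertices *nodes*. A node is a source (no incoming arc), an OR node (at most two), or an AND node (exactly $q$).

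Given a chosen set of sources, the *true* nodes are defined by the usual Boolean evaluation.

Given an arbitrary set $X$ of nodes, a node is *suspect* if one of the following holds:

- it belongs to $X$;
- it is an OR node with an arc from a suspect node;
- it is an AND node with more than $\rho q$ arcs from suspect nodes.

**Lemma 11.** *There is a $q=q(\rho)$ such that, for all constants $c\ge1$ and $\delta\in(0,1)$, the following cases are NP-hard to distinguish for a circuit with $n$ nodes and an integer $k_0$:*

- *YES: some $k_0$ sources make at least $n/2$ nodes true;*
- *NO: every set $X$ of at most $k_0\log^cn$ nodes makes at most $n^\delta$ nodes suspect.*

*Proof.* A Label Cover instance is a bipartite multigraph with edge set $E$, together with a partial map $\pi_e$ from left labels to right labels for each edge. Its value is the largest fraction of edges on which one labeling of the vertices respects these maps.

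Dinur and Steurer [3, Corollary 1.4], building on [11], prove the following. For every constant $c'$, it is NP-hard to distinguish value 1 from value at most $(\log\nu)^{-c'}$, on instances of size $\nu$ with alphabet size at most $\nu$. Put $\Lambda=(\log\nu)^{c+1}$, and use soundness $\Lambda^{-5}$.

We also use expanders. Powers of the Margulis–Gabber–Galil graphs [5, Section 8] give a constant $q\ge2/\rho$ and an explicit $q$-regular multigraph on every square number of vertices, whose nontrivial normalized eigenvalues have absolute value at most $\rho/4$.

*Construction.* Create a source $(e,a)$ for every edge $e$ and left label $a$, and let $k_0=|E|$.

A random *test* is drawn as follows. Choose a right vertex with probability proportional to its degree. Choose independent uniform edges $e_1,\dots,e_q$ at that vertex. For each $i$, independently choose a uniform edge $e_i'$ at the left endpoint of $e_i$. Each $e_i'$ is then uniform in $E$. The formula of the test is
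$$\bigvee_{a'}\ \bigwedge_{i=1}^q\ \bigvee_{a:\,\pi_{e_i}(a)=a'}(e_i',a).$$

Let $M=\nu^{4q}$. Build $M$ formulas, using $\lfloor Mp\rfloor$ or $\lceil Mp\rceil$ copies for a test of probability $p$. Implement long ORs by binary trees. Distribute each source to its occurrences through a binary tree of one-input OR nodes. Let $Z\ge M$ be the number of nodes so far.

The $M$ formula outputs form layer 0. Add $\lceil(2Z)^{1/\delta}\rceil$ layers of $M$ AND nodes, joining consecutive layers according to the expander. The resulting size $n$ is polynomial in $\nu$, so $\log^cn\le\Lambda$ for large $\nu$.

*YES case.* Take a labeling of value 1. For each edge $e$, choose the source $(e,a)$, where $a$ is the label of its left endpoint. All formulas are true, and so are all layers.

*NO case.* Move each member of $X$ that lies in a distribution tree to the source of that tree. This can only enlarge the suspect set. The lists $\mathcal L(e)=\{a:(e,a)\in X\}$ have average size at most $\Lambda$. So a random test involves a list longer than $\Lambda^2$ with probability at most $q/\Lambda$.

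For $i\ne j$, let $p$ be the probability that $\mathcal L(e_i')$ and $\mathcal L(e_j')$ both have size at most $\Lambda^2$, and that their images under $\pi_{e_i}$ and $\pi_{e_j}$ intersect.

Label each left vertex by a random member of the list of a random incident edge. Label each right vertex by choosing a random incident edge, repeating this experiment independently at its left endpoint, and projecting the result. Undefined choices are made arbitrarily. The expected value of this labeling is at least $p/\Lambda^4$. Hence $p\le1/\Lambda$.

If a formula has no gate in $X$, its output can be suspect only when two of the projected lists intersect. Thus, for large $\nu$, the number of suspect nodes in layer 0 is at most
$$2q^2M/\Lambda+\nu^{2q}+|X|\le\rho M/2 .$$

Suppose that a fraction $u\le\rho/2$ of one layer is suspect. For a uniform node of the next layer, the fraction of its incoming arcs that come from suspect nodes has mean $u$ and variance at most $(\rho/4)^2u$. It exceeds $\rho$ with probability at most $u/4$.

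Since $|X|\le\rho M/4$, induction shows that the number $s_j$ of suspect nodes in layer $j$ satisfies
$$s_j\le s_{j-1}/4+|X\cap\text{layer }j|\le\rho M/2 .$$
Summing gives $\sum_{j\ge1}s_j\le M$. So at most $2Z\le n^\delta$ nodes are suspect. ∎

### 4.7 Proof of Theorem 2

Assume $\varepsilon<1$. For a circuit with $n$ nodes, where $n$ is large, set
$$s=\lceil\log^2n\rceil,\qquad D=\big\lceil\max\{C,1/c_0\}\log s\big\rceil .$$
Use the repeater of Lemma 8 with this $D$. Its number of inputs satisfies $s\le m\le\log^cn$, for a constant $c$ depending only on $f$ and $\Delta$. We reduce from Lemma 11 with this $c$ and with $\delta=\varepsilon/2$.

**The Reduction.** Replace each node by $m$ *gate trees* and one *wire*.

The gate trees are OR trees or AND trees, according to the node. For a source, each gate tree is a single vertex with one output and no inputs.

The wire is a chain of repeaters. The outputs of the gate trees are the inputs of the first repeater, and $m$ outputs of each repeater are the inputs of the next. Every $(3Cs)$-th repeater provides one further output, called a *tap*.

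Suppose that the $j$-th incoming arc of a node $z$ comes from $z'$. Identify each input of color $j$, in each gate tree of $z$, with its own tap on the wire of $z'$. Polylogarithmically many taps per wire suffice.

Delete all remaining dangling edges, and set $k=mk_0$. Each node accounts for $\log^{O(1)}n$ vertices, so $n\le N\le n\log^{O(1)}n$. All degrees are at most $\Delta$.

To check the girth, call the gate trees and repeaters *pieces*, and order them topologically. A cycle within one piece has length at least $D$. Any other cycle enters and leaves its earliest piece through two distinct outputs. That piece must be a repeater, and the cycle runs from the root of one copy of $T_D$ to the root of another. So the girth is at least $D\ge g$.

**The Reduction Correctness: YES Instances.** Seed the $m$ single vertices of each chosen source. Call an output of a piece *live* if it is open and its tail is eventually infected. The openness of an edge is counted as randomness of the piece containing its tail.

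Visit the pieces of the true nodes in topological order. Each piece reads bits on its inputs and assigns bits to its outputs. We maintain two invariants.

1. The unread bits are independent $\mathrm{Bernoulli}(x)$ variables, independent of the randomness in unvisited pieces.
2. Unless a failure has been declared, every edge with bit 1 is live.

The output of a seed is live with probability $\alpha\ge x$. Any other gate tree is evaluated on its input bits. For an OR tree, we use only one color that comes from a true node. By Lemma 9, the output is on with probability at least $x$. In each case, thin the event with an independent coin to get a bit of probability exactly $x$. This bit is independent of the other unread bits.

For a repeater, first evaluate all the certificates in Lemma 8 on the input bits. Each filter receives a pattern $\omega$ whose coordinates are independent and are on with probability at least $x$. The patterns of different filters may be correlated.

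Now condition on everything revealed so far. The filters are disjoint and unexamined, so their outputs are on independently, with probabilities $F_D(\omega)$. If $F_D(\omega)\ge x$, thin that output to probability exactly $x$. Otherwise declare a failure and use a fresh $\mathrm{Bernoulli}(x)$ bit. Both invariants are preserved.

By Lemma 6, each filter fails with probability at most $e^{-s}$. The $m$ bits entering a given wire are all zero with probability $(1-x)^m$. So, with probability $1-n^{-\omega(1)}$, every true node contains an infected vertex, and $|I|\ge n/2$.

By Markov's inequality, with probability $1-o(1)$ over the open edges, the output graph has $\sigma(S)\ge n/4\ge N^{1-\varepsilon}$.

**The Reduction Correctness: NO Instances.** A color set $J$ is *admissible* for an AND node if $|J|\le\rho q$. For other nodes, only $J=\emptyset$ is admissible. A gate tree *leaks* under $J$ if its output is on when exactly the inputs with colors in $J$ are on. Nothing leaks under $\emptyset$.

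Let $\mathcal E$ be the event that the following hold for every node and every admissible $J$.

- At most $s$ of its gate trees leak.
- The cascade inside its wire, started from the heads of the leaking outputs, has fewer than $Cs$ vertices.
- The cascade inside its wire, started from the tail of any one tap, has fewer than $Cs$ vertices.

The gate trees are independent of one another and of the wire. By Lemma 9, the first condition fails with probability at most $\binom ms m^{-s}\le1/s!$. Lemma 10 handles the other two. Thus $\Pr[\mathcal E]=1-n^{-\omega(1)}$. The event $\mathcal E$ does not depend on the seeds.

On $\mathcal E$, the cascades listed for a given node and $J$ are at pairwise distance at least 3, by the spacing of the taps. Hence starting several of them together infects only their union.

Assume $\mathcal E$, and take any $k$ seeds. Let $X$ be the set of nodes containing a seed. Since $|X|\le k_0\log^cn$, at most $n^{\varepsilon/2}$ nodes are suspect. Call the other nodes *clean*. At a clean node, the colors coming from suspect nodes form an admissible set, and leaking will refer to this set.

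Say that an open edge *fires* from $u$ to $v$ if $u$ is infected strictly before $v$. This includes the case where $u$ is infected and $v$ never is. At least $\theta_v$ edges fire into each infected non-seed $v$.

**Proposition 1.** *At a clean node, no tap fires forward, and no output of a non-leaking gate tree fires forward.*

*Proof.* Take a violating edge whose tail is infected earliest, say in round $t$.

Suppose first that it is the output of a gate tree. This tree has no seeds. Whenever a vertex $v$ of the tree fires toward the output, at least $\theta_v$ of its incoming edges have fired forward earlier. Tracing these edges back leads to taps that fired forward before round $t$. By minimality, these taps belong to suspect nodes. So the tree leaks, a contradiction.

Suppose next that it is a tap $e$ with tail $u$. Up to round $t$, infection can enter the wire only through leaking outputs, or backward through taps other than $e$. Hence $u$ lies in the union of the cascades from those starting points. That union does not contain $u$, a contradiction. ∎

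Call a node *quiet* if it and all its predecessors are clean. A quiet node has no leaking trees. By Proposition 1, the infection in its wire stays within the cascades from its taps, and these miss the first repeater. So no edge fires into its gate trees from either side, and they remain uninfected.

If a node and all its successors are quiet, then no edge fires into its wire either. Therefore every infected vertex belongs to a node within distance two of a suspect node, ignoring the directions of arcs. On $\mathcal E$, every set of $k$ seeds thus has
$$|I|\le(2q+1)^2n^{\varepsilon/2}\log^{O(1)}n\le N^\varepsilon-1 .$$

By Markov's inequality, with probability $1-o(1)$ over the open edges, the conditional probability that $\mathcal E$ fails is at most $1/N$. The output graph then has $\sigma(S)\le N^\varepsilon$ for every $S$ of size $k$.

If $da_1<1$, then $\alpha=1$. All edges are open, and the reduction uses no randomness. This completes the proof of Theorem 2. ∎

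## 5 Influence Maximization with Short Cycles

**Theorem 3.** *(a) If $\kappa_2:=\kappa(f,2\Delta)<1$, then $\sigma(S)\le|S|/(1-\kappa_2)$ on every graph of maximum degree at most $\Delta$.*

*(b) There is a 2-quasi-submodular $f$ with $\kappa(f,6)<1$ for which $\sigma(S)/|S|$ is unbounded over graphs of maximum degree at most 6.*

*Proof of (a).* For $1\le j\le\Delta$, apply (2) with $c=2\Delta$ and $u=j/\Delta$:
$$\kappa_2\ge\frac{\mathbb E(\mathrm{Bin}(2\Delta,u)-\theta)^+}{\Delta u^2}\ge\frac{f(j)\,j}{\Delta u^2}=\frac{\Delta f(j)}j .$$
For a non-seed $v$, let $Z_v$ be its number of neighbors in $I^{\{v\}}$. Then
$$\Pr[v\in I]=\mathbb Ef(Z_v)\le\frac{\kappa_2}\Delta\sum_{u\sim v}\Pr[u\in I].$$
Summing over $v$ gives $\sigma(S)\le|S|+\kappa_2\sigma(S)$. ∎

For (b), we add triangles to the layered graph of Lemma 7. The corners of each triangle lie in distant layers, so the front passes them one at a time. The last corner then receives two positively correlated signals, which increases the effective area.

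*Proof of (b).* Let $\Delta=6$, $f(1)=0$, and $f(i)=p$ for $i\ge2$. Then
$$\frac2{u^2}\int_0^uy(t)\,dt=p\,r(u),\qquad r(u)=\tfrac{20}3u-10u^2+6u^3-\tfrac43u^4 .$$
We have $r''(u)=-4(5-4u)(1-u)$, $r'(2/3)=-20/81$, and $r(1)=4/3$. So $r$ has a unique maximizer $b$, with $0<b<2/3$, and $\kappa=1$ at $p_c=1/r(b)<1$.

Start with $p=p_c$. The function $\int_0^u(y(t)-t)\,dt$ is negative on $(0,b)$ and attains its maximum value $0$ at $b$. In particular, $y(b)=b$.

**The Gain from a Triangle.** Consider vertices that each receive four independent outside signals of probability $x_0$. Let $X_1=0$. Let $X_2$ indicate that one such vertex is infected. Let $X_3$ be the number infected among two such vertices joined by an edge. Define
$$\psi(t)=\frac13\sum_{j=1}^3\Pr[\mathrm{Bin}(3,t)+X_j\ge\theta],$$
where the variables in each term are independent.

First take $x_0=b$. For $Z\sim\mathrm{Bin}(4,b)$, write
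$$V=\mathbb E(Z-\theta)^+,\qquad p_0=\Pr[Z\ge\theta]>0,\qquad p_1=\Pr[Z=\theta-1]>0 .$$
Every independent $X\in\{0,1,2\}$ satisfies
$$\mathbb E(Z+X-\theta)^+=V+p_0\,\mathbb EX+p_1\Pr[X=2].\tag{10}$$

The equation $y(b)=b$ says that $p_0=b(1-p_1)$. Next apply (2) and (10), with $X\sim\mathrm{Bin}(2,b)$, to the equation $6\int_0^by=3b^2$. This gives $V=2b^2-bp_0$.

We also have $\mathbb EX_2=p_0$, $\mathbb EX_3=2p_0(1+p_1)$, and $\Pr[X_3=2]=p_0^2+2p_0p_1$. Since $\theta-X_j\ge0$, equations (2) and (10) yield
$$12\int_0^b(\psi(t)-t)\,dt=3V+3p_0^2(1+p_1)+2p_0p_1^2-6b^2=p_0p_1^2(2-3b)>0 .$$
By continuity, we can fix $x_0<b$ so that $\gamma:=\int_0^b(\psi(t)-t)\,dt$ is still positive.

For a small rational $\delta>0$, let $\phi=(1-\delta)y+\delta\psi$ and $A(u)=\int_0^u(\phi(t)-t)\,dt$. Then $A(b)=\delta\gamma$. On $[0,\gamma/2]$ we have $A\le\delta\gamma/2$, and on $[\gamma/2,x_0]$ we have $A<0$ once $\delta$ is small. Hence
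$$A(b)>\max_{[0,x_0]}A .$$

Now decrease $p$ slightly, keeping $x_0$ and $\delta$ fixed. Then $\kappa<1$, and by continuity every maximizer of $A$ still exceeds $x_0$. Apply Lemma 2 to $\phi$, choosing $x,w,t_0$ with $\frac{2w}{2w+1}x\ge x_0$. Put $H=w(t_0+1)+1$.

**The Graph.** Take layers $1-2H,\dots,L$ of equal size, and seed all layers with nonpositive index. Each layer contains ordinary vertices with six labeled half-edges. It also contains equal numbers of vertices of types 1, 2 and 3, each with four labeled half-edges. The typed vertices hold a fraction $\delta$ of the layer's half-edges. Label and match the half-edges as in Lemma 7, and delete the unmatched ones.

For every $i$ and $j$, join pairwise those of the following vertices that exist: the $j$-th type-1 vertex of layer $i-2H$, the $j$-th type-2 vertex of layer $i-H$, and the $j$-th type-3 vertex of layer $i$. All degrees are at most 6.

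Let the layer size tend to infinity. As in Lemma 7, bounded neighborhoods converge to a branching structure in which every labeled edge is a bridge. Deleting parallel edges does not change this limit.

In the limit, let $\xi_i$ be the probability that the vertex of a uniform labeled half-edge in layer $i$ is infected without using that edge. This probability does not depend on the label. The signals entering a vertex or triangle along different labeled edges are independent.

We show by induction that $\xi_{i_0}\ge x$ for all $i_0\le L-H$. This is clear for the seeded layers. Let $i_0\ge1$, suppose that the claim holds before $i_0$, and consider a layer $i$ with $i_0\le i\le i_0+wt_0$.

Each earlier triangle partner of a vertex in layer $i$ is a seed, or has all its labeled neighbors in layers before $i_0$. In the second case, it receives four independent signals of probability at least $x_0$. So a vertex of type $j$ in layer $i$ has, stochastically, at least $X_j$ partners infected without its help. Therefore
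$$\xi_i\ge\phi((K^\circ\xi)_i)\qquad(i_0\le i\le i_0+wt_0).$$
Comparison with a translate of the recursion in Lemma 2 gives $\xi_{i_0}\ge x$.

Each vertex has between four and six labeled half-edges. So, in the limit, at least a fraction $2x/3$ of each of these layers is infected. Infection within a bounded number of rounds is a local event, so for large layers
$$\frac{\mathbb E\,\sigma(S)}{|S|}\ge\frac{x(L-H)}{3H}-o(1),$$
where the expectation is over the graph. Since $L$ is arbitrary, the ratio is unbounded. ∎

## 6 Conclusion

For a fixed 2-quasi-submodular function, the inapproximability result of Schoenebeck and Tao extends to bounded degree with the optimal factor $N^{1-\varepsilon}$, allowing a randomized reduction when $(\Delta-1)f(1)\ge1$. On graphs of large girth, it holds whenever $\kappa>1$ and gives way to a constant factor whenever $\kappa<1$. The same threshold governs every $f$ with $(\Delta-1)f(1)<1$.

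Two parameter ranges remain undecided. One is $\kappa=1$. The other is $\kappa=(\Delta-1)f(1)>1$, which contains submodular functions and no 2-quasi-submodular ones.

We close with an open problem. Theorem 3 shows that triangles can sustain a cascade below the equal-area threshold, but that no graph can do so when $\kappa(f,2\Delta)<1$. What is the exact approximability threshold when short cycles are allowed?
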